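# Inference in Panel SVARs at Horizons Beyond the Sample Length

Claude

*Autonomous unpublished manuscript*

---

**Abstract.** We determine how far ahead the mean structural impulse response of a heterogeneous panel VAR can be estimated from $T$ periods. In each unit, the response variable may load on one persistent root, which is real and may equal one. Initial deviations have bounded moments, and the errors are geometrically mixing martingale differences with moments of all orders. Cross-sectional dependence enters through an effective number of units $N_e$, which diverges at most polynomially in $T$. For horizons $h$ of at least a fixed fraction of $T$, we find two sharp thresholds. Uniformly consistent estimation is possible if and only if $h=o(T\log^2N_e)$. When $N_e\le T^\kappa$ with $\kappa<1$, the rate $N_e^{-1/2}$ is attainable if and only if $h=O(T)$, and hence at every fixed multiple of the sample length. At these multiples, a block bootstrap is consistent under cross-sectional mixing and a nondegenerate variance.

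---

## 1 Introduction

Long-horizon impulse response functions (IRFs) are hard to learn from one persistent time series. With a root near one, the VAR estimate at a horizon $h$ proportional to the sample length $T$ converges to a random variable (Phillips, 1998). Valid confidence sets exist at such horizons (Mikusheva, 2012), but they do not shrink. Lag-augmented local projections are valid uniformly over persistence when $h/T\to0$ (Montiel Olea and Plagborg-Møller, 2021).

A panel of $N$ units overcomes this limit if the units share one local-to-unity parameter (Moon and Phillips, 2000). Under heterogeneity, pooling fails (Pesaran and Smith, 1995), and the natural target is the mean of the individual IRFs. This is the response of the aggregate, whose slow decay underlies the aggregation argument of Granger (1980) and the debate on purchasing power parity (Imbs et al., 2005). In an AR(1) panel with roots $\rho_i$ it equals $E\rho_i^h$. Robinson (1978) and Pesaran and Yang (2024) recover such moments from autocovariances, up to an order limited by $T$. Lee (2025) derives bounds in short panels, and Beyhum et al. (2026) obtain exponentially small bias for average effects in nonlinear panel models. These papers do not address horizons that grow beyond $T$.

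Empting, Öztürk, Maxand and Wagner (2026) study proxy-identified panel SVARs whose errors are dependent over time and across units. Their theory concerns fixed horizons, uniformly stable roots, and the IRF of the mean parameters. In their Appendix B.1 they observe that the mean IRF is a different object, governed at long horizons by the most persistent units. Their simulations accordingly keep the largest root almost constant across units. This leaves open *(i)* whether the mean IRF can be estimated once persistence is heterogeneous and reaches one, *(ii)* whether inference on it is possible, and *(iii)* at which horizon the information in the panel runs out.

**Objective.** We answer these questions for $h\ge\tau_0T$, where $\tau_0\in(0,1]$ is fixed. The model has at most one real persistent root in the response variable, initial deviations with bounded moments, and martingale difference errors (Assumptions 2.1–2.4). Let $N_e$ be the effective number of units.

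- If $N_e\le T^\kappa$ with $\kappa<1$, a new mean-group estimator attains the rate $N_e^{-1/2}$ at every fixed multiple of $T$ (Theorem 2.1). The distribution of the roots on $[0,1]$ is unrestricted. Under cross-sectional mixing and a nondegenerate variance, the estimator is asymptotically normal and can be bootstrapped (Theorem 3.1).

- If $N_e$ is at most polynomial in $T$, the minimax risk $\mathcal R$ is determined up to constants in the exponent (Theorem 4.1):
$$ce^{-C\Phi}\le\mathcal R\le Ce^{-c\Phi},\qquad \Phi=\min\Big\{\log N_e,\ \frac Th\log^2N_e\Big\}.$$
Consistency therefore ends at $h\asymp T\log^2N_e$. The rate $N_e^{-1/2}$ is lost as soon as $h/T\to\infty$.

The first result goes beyond extrapolation of an estimated response curve. If a mixture of decaying exponentials is known on $[0,T]$ with error $\varepsilon$, its worst-case error at $h>T$ is $\varepsilon^{(2/\pi)\arcsin(T/h)+o(1)}$ (Brown and Grabovsky, 2024). Our estimator loses no power of $N_e$, because it compounds amplified growth rates along each individual path.

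Several ingredients have precedents. Products of conditionally unbiased factors are used in exact simulation (Beskos et al., 2006), and our product is a discrete relative of the change of measure between Bessel processes (Revuz and Yor, 1999, ch. XI). Pairing polynomial approximation with moment-matching priors follows Lepski et al. (1999) and Cai and Low (2011). Orlitsky et al. (2016) find a logarithmic range of extrapolation in the unseen-species problem. To our knowledge, the estimator and both thresholds are new.

Section 2 presents the model and the estimator, Section 3 the bootstrap, and Section 4 the minimax theory. Section 5 concludes. All proofs are in Appendix A.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L_q$ norm. The first coordinate vector is $\iota$, and $0^0=1$. Positive constants $c,C,C_q$ may change from line to line. They depend only on the dimensions of the VAR, the constants in the assumptions, and quantities declared fixed. All bounds are asserted for sufficiently large $T$.

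## 2 Panel vector autoregression with heterogeneous persistence

### 2.1 Model

For $i=1,\dots,N$ we observe a $K$-vector $y_{it}=\mu_i+x_{it}$ at $t=1-p,\dots,T$, where $K\ge2$, and a scalar proxy $m_{it}$ at $t=1,\dots,T$. The deviations $x_{it}$ follow a VAR($p$). With $X_{it}=(x_{it}',\dots,x_{i,t-p+1}')'$ and $J=(I_K,0,\dots,0)'$, its companion form is
$$X_{it}=\mathbf A_iX_{i,t-1}+Ju_{it},\qquad u_{it}=B_i^\circ Q\epsilon_{it}.\tag{1}$$
As in Empting et al. (2026), $B_i^\circ$ is the Cholesky factor of the error covariance $\Sigma_{u,i}$, and $Q$ is a common nonrandom orthogonal matrix. Let $Q_1$ be its first column and put $g_{il}'=\iota'\mathbf A_i^l$. The individual and mean responses of the first variable to the first shock are
$$\theta_{i,h}=g_{ih}'JB_i^\circ Q_1,\qquad \theta_h=\frac1N\sum_{i=1}^NE\theta_{i,h}.$$

The unit parameters, including $\rho_i$ and $\psi_i$ below, may be fixed or random. They generate a $\sigma$-field $\mathcal P$. The filtration $\mathcal F_t$ contains $\mathcal P$, all initial values, and the history of all units through date $t$. Fix $C_0<\infty$ and $\lambda\in(0,1)$.

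**Assumption 2.1 (Dynamics).** For each $i$ there is $\rho_i\in[0,1]$ such that, with $f_{il}=g_{i,l+1}-\rho_ig_{il}$, almost surely:

(i) $\|\mathbf A_i^l\|\le C_0$ for all $l\ge0$, and the eigenvalues of $\Sigma_{u,i}$ lie in $[1/C_0,C_0]$;

(ii) $|f_{il}|\le C_0\lambda^l$ for all $l\ge0$, and $|J'(\iota+\sum_{l\ge0}f_{il})|\ge1/C_0$.

**Remark 2.1.** Part (ii) says that the quasi-difference of the response variable has short memory and a nondegenerate long-run variance. Suppose, for instance, that $x_{it}-\operatorname{diag}(\rho_{i1},\dots,\rho_{iK})x_{i,t-1}$ follows a uniformly stable VAR($p-1$), with all $|\rho_{ik}|\le1$ and $\rho_i=\rho_{i1}\ge0$. Then the conditions on $\mathbf A_i$ hold. Apart from the sign of $\rho_{i1}$, this is the parameterization used for uniform inference by Montiel Olea and Plagborg-Møller (2021).

**Assumption 2.2 (Temporal dependence).** $E(u_{it}\mid\mathcal F_{t-1})=0$ and $E(u_{it}u_{it}'\mid\mathcal P)=\Sigma_{u,i}$. Given $\mathcal P$, each sequence $(u_{it},m_{it})_t$ is $\alpha$-mixing with coefficients at most $C_0\lambda^l$. For every $q$, the conditional $L_q$ norms of $u_{it}$, $m_{it}$ and $X_{i0}$ are bounded by a constant $C_q$.

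**Assumption 2.3 (Cross-sectional dependence).** For an integer $N_e\in[2,N]$ and all $t$ and $h$,
$$\frac1{N^2}\sum_{i,i'}\big\|E(u_{it}u_{i't}'\mid\mathcal F_{t-1})\big\|_2\le\frac{C_0}{N_e},\qquad \operatorname{Var}\Big(\frac1N\sum_i\theta_{i,h}\Big)\le\frac{C_0}{N_e}.$$

Assumption 2.2 admits log-normal stochastic volatility. Assumption 2.3 requires no ordering of the units. Weak dependence gives $N_e=N$. A factor that affects $N^\alpha$ otherwise independent units gives $N_e\asymp\min(N,N^{2-2\alpha})$, so a pervasive factor leaves $N_e$ bounded.

### 2.2 Identification

**Assumption 2.4 (Proxy).** $E(\epsilon_{it}m_{it}\mid\mathcal P)=\psi_i\iota$, and $N^{-1}\sum_i\psi_i\ge1/C_0$.

Individual proxies may be irrelevant. We use the pooled identification of Empting et al. (2026). Fit each VAR by least squares with an intercept, which gives $\widehat{\mathbf A}_i$, residuals $\hat u_{it}$, and the Cholesky factor $\widehat B_i^\circ$ of $T^{-1}\sum_t\hat u_{it}\hat u_{it}'$. Set
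$$\hat\varphi_i=(\widehat B_i^\circ)^{-1}\frac1T\sum_t\hat u_{it}m_{it},\qquad \widehat Q_1=\frac{\sum_i\hat\varphi_i}{|\sum_i\hat\varphi_i|}.$$
Undefined quantities are set to zero.

Fix $\nu\in(0,1/8]$ and let
$$n=4\lfloor T^\nu/4\rfloor,\qquad\delta=n^2T^{-1/2}.$$
The fitted VAR is used only at the short horizon $n$. Let $\tilde\theta_{i,n}$ be $\iota'\widehat{\mathbf A}_i^nJ\widehat B_i^\circ\widehat Q_1$, clipped to $[-T,T]$.

### 2.3 Estimation

For a horizon $h\ge\tau_0T$, put
$$k_h=\lceil h/T\rceil,\qquad b=\lfloor h/(k_hn)\rfloor,\qquad z_i=\rho_i^{nb}.$$
Then $\tau_0T/(3n)\le b\le T/n$, and $\theta_{i,h}$ is within $C\delta$ of $\theta_{i,n}z_i^{k_h}$ (Lemma A.2). A single unit does not reveal $z_i$ consistently. We therefore seek nearly unbiased estimates of its powers.

Drop the index $i$ and sample every $b$-th observation:
$$Y_j=T^{-1/2}\iota'(y_{jb}-y_0)\quad(0\le j\le n),\qquad\Delta_j=Y_j-Y_{j-1}.$$
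This series is nearly an AR(1) with root $r=\rho^b$. The factor $1+a\Delta_j/Y_{j-1}$ thus has conditional mean close to $1-a(1-r)\approx r^a$, so one sampling interval can stand for $a$ intervals. Randomizing the number of intervals it stands for makes the last approximation exact. Small denominators do little harm, because the running product shrinks as $Y_j$ approaches zero.

**Algorithm 1 (Estimator of $z^k$).** The inputs are an integer $k\ge1$, a fixed $a\ge12/\nu$, and $L\in[0,\log T]$.

**Step 1.** Let $S$ be the first $j\le n/2-n^{3/4}$ with $|Y_j|\ge1/2-j/n$. If there is none, return zero.

**Step 2.** Set $Z_S=1$. For $j>S$, set
$$a_j=a+L|Y_{j-1}|,\qquad w_j=a_j/Y_{j-1},\qquad Z_j=Z_{j-1}(1+w_j\Delta_j).$$

**Step 3.** Stop at the first $j\ge S$, denoted $\sigma$, at which one of the following holds: (a) $|Y_j|<n^{-1/3}$; (b) $|Z_j|>T$; (c) $j\ge3n/4$ and $a_{j+1}<8k$; (d) $j=n$.

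**Step 4.** Treating the $a_j$ as constants, let $D_j$ be independent geometric variables on $\{1,2,\dots\}$ with means $a_j$. Write $P_D$ and $E_D$ for their law and expectation, and let $H_j=D_{S+1}+\dots+D_j$, with $H_S=0$. Return
$$\hat z^{(k)}=\sum_{j=S}^{\sigma-1}\pi_jZ_j,\qquad\pi_j=P_D(H_j\le kn<H_{j+1}).$$

The weights are computed by finite convolutions, so the estimator is not randomized.

### 2.4 Asymptotic theory

Let $\xi_{ij}=Y_{ij}-E(Y_{ij}\mid\mathcal F_{(j-1)b})$. The main technical result is the following expansion.

**Lemma 2.1 (Near unbiasedness).** *Under Assumptions 2.1 and 2.2, uniformly in $i,k,b$ and $L$,*
$$\hat z_i^{(k)}=z_i^k+\sum_{j=1}^nV_{ij}\xi_{ij}+R_i^{(k)}.$$
*Here $V_{ij}$ is a function of $\rho_i,Y_{i0},\dots,Y_{i,j-1}$. Moreover $E|\hat z_i^{(k)}|\le C$, $\|V_{ij}\|_q\le C_qe^{C_qL^2}$ for every $q\ge1$, and*
$$E|R_i^{(k)}|\le Ce^{CL^2}\delta+Ce^{4k-cL^2}1\{8k>a\}.$$

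Define the individual and mean-group estimators by
$$\hat\theta_{i,h}=\tilde\theta_{i,n}\hat z_i^{(k_h)},\qquad\bar\theta_h=\frac1N\sum_i\hat\theta_{i,h}.$$

**Theorem 2.1 (Parametric rate at every multiple of $T$).** *Fix $\tau_1\ge1$ and $\kappa<1$. Choose $\nu<(1-\kappa)/4$, $a\ge\max(12/\nu,8\lceil\tau_1\rceil)$ and $L=0$. Under Assumptions 2.1, 2.2 and 2.4, uniformly over $\tau_0T\le h\le\tau_1T$,*
$$\hat\theta_{i,h}=\theta_{i,h}+\chi_i+R_i,\qquad E(\chi_i\mid\mathcal P)=0,\quad\|\chi_i\|_q\le C_q,\quad E|R_i|\le C\delta,\tag{2}$$
*where $\chi_i=\theta_{i,n}\sum_jV_{ij}\xi_{ij}$. If Assumption 2.3 also holds and $N_e\le T^\kappa$, then*
$$E|\bar\theta_h-\theta_h|\le CN_e^{-1/2}.$$

## 3 Bootstrap inference at long horizons

### 3.1 Cross-sectional block bootstrap

By (2), the bias of each individual estimate is negligible. The bootstrap can therefore resample the estimates themselves. We use non-overlapping blocks (Carlstein, 1986).

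**Algorithm 2 (Block bootstrap).**

**Step 1.** Let $\ell=\lfloor\sqrt N\rfloor$ and $N^\circ=\lfloor N/\ell\rfloor$. Average $\hat\theta_{i,h}$ within each of the first $N^\circ$ consecutive blocks of $\ell$ units.

**Step 2.** Draw $N^\circ$ block averages with replacement, and let $\bar\theta_h^*$ be their mean.

**Step 3.** Use the conditional quantiles of $\bar\theta_h^*-E^*\bar\theta_h^*$ for those of $\bar\theta_h-\theta_h$.

### 3.2 Asymptotic bootstrap theory

**Assumption 3.1 (Cross-sectional mixing).** The sequence whose $i$-th element collects the parameters, initial value and error path of unit $i$ is $\alpha$-mixing with coefficients at most $C_0\lambda^l$. Further, $E\theta_{i,h}=\theta_h$ for all $i$, and
$$s_N^2=\operatorname{Var}\Big(N^{-1/2}\sum_i(\theta_{i,h}+\chi_i)\Big)\ge1/C_0.$$

For independent units, the variance condition holds whenever $\operatorname{Var}(\theta_{i,h})\ge1/C_0$.

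**Theorem 3.1 (CLT and bootstrap consistency).** *Use the tuning of Theorem 2.1. Consider any sequence of models satisfying Assumptions 2.1, 2.2, 2.4 and 3.1, with $N\to\infty$, $N\le T^\kappa$ and $\tau_0T\le h\le\tau_1T$. Then $s_N=O(1)$, $\sqrt N(\bar\theta_h-\theta_h)/s_N\overset d\to\mathcal N(0,1)$, and*
$$\sup_x\Big|P^*\big(\sqrt N(\bar\theta_h^*-E^*\bar\theta_h^*)\le x\big)-P\big(\sqrt N(\bar\theta_h-\theta_h)\le x\big)\Big|\overset p\to0.$$

**Remark 3.1.** Since the sequence is arbitrary, coverage is asymptotically exact uniformly over these models and horizons. The panel may mix stationary, local-to-unity and unit-root units in any proportions.

## 4 The limits of extrapolation

### 4.1 Estimation when $h/T$ diverges

For large $k_h$ we replace $z^{k_h}$ by a polynomial of lower degree, following Newman and Rivlin (1976) in the formulation of Sachdeva and Vishnoi (2014). Let $W$ be a sum of $k_h$ independent random signs, and let $\mathsf T_l$ be the Chebyshev polynomials. For a degree $d$, define
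$$\sum_{k=0}^d\beta_kz^k=E\big[\mathsf T_{|W|}(z)1\{|W|\le d\}\big],\qquad
\bar\theta_h^{(d)}=\frac1N\sum_i\tilde\theta_{i,n}\sum_{k=0}^d\beta_k\hat z_i^{(k)},\tag{3}$$
where $\hat z_i^{(0)}=1$.

### 4.2 Minimax risk

Let $\mathcal R=\inf_{\hat\theta}\sup E|\hat\theta-\theta_h|$. The infimum is over all estimators, and the supremum is over all models satisfying Assumptions 2.1–2.4 for given $(N,T,N_e)$. We take $C_0\ge2$, and the $C_q$ large enough to admit $u_{it}\sim\mathcal N(0,I_K)$ and $m_{it}\sim\mathcal N(0,2)$.

**Theorem 4.1 (Minimax risk).** *Fix $\kappa<\infty$. Suppose that $N_e\le T^\kappa$ and $\tau=h/T\ge\tau_0$, and let $\Phi=\min\{\log N_e,\tau^{-1}\log^2N_e\}$. Then*
$$ce^{-C\Phi}\le\mathcal R\le Ce^{-c\Phi}\qquad\text{and}\qquad\mathcal R\ge c\min\{1,\ e^{c\sqrt\tau}N_e^{-1/2}\}.$$
*The upper bound is attained by (3), with $d$ and $L^2$ proportional to $\log N_e$.*

Together with Theorem 2.1, this gives the two thresholds.

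**Corollary 4.1 (Sharp horizons).** *Let $N_e\to\infty$, with $N_e\le T^\kappa$ and $h\ge\tau_0T$.*

*(i) $\mathcal R\to0$ if and only if $h=o(T\log^2N_e)$.*

*(ii) If $\kappa<1$, then $\mathcal R=O(N_e^{-1/2})$ if and only if $h=O(T)$.*

**Remark 4.1.** The lower bounds use Gaussian AR(1) dynamics with known variances and zero initial values. Short-run dynamics, conditional heteroskedasticity and estimation of the rotation therefore move neither threshold. Cross-sectional dependence leaves the order $T\log^2N$ intact whenever $N_e$ is a positive power of $N$.

The restriction on the roots cannot simply be dropped, since persistent cycles shorten the range.

**Proposition 4.1 (Complex roots).** *If Assumption 2.1(ii) is removed, the minimax risk is at least $c$ whenever $h\ge CT\log N_e$.*

## 5 Conclusion

In panels with one real persistent root in the response variable and initial deviations with bounded moments, the mean structural response can be learned well beyond the sample length. Under the stated growth conditions, the parametric rate holds at every fixed multiple of $T$, and consistency ends at $T\log^2N_e$.

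The results are asymptotic. The thresholds in Algorithm 1 were chosen to simplify the proofs, the tuning of (3) depends on $N_e$ and the model constants, and we make no claim about finite-sample performance. Large initial deviations and general systems of interacting near-unit roots remain open. So does the question of whether a pervasive factor can be removed when the units also have independent idiosyncratic shocks.

## References

Abbasi-Yadkori, Y., D. Pál, and C. Szepesvári (2011): "Improved Algorithms for Linear Stochastic Bandits," *Advances in Neural Information Processing Systems*, 24.

Bercu, B., and A. Touati (2008): "Exponential Inequalities for Self-Normalized Martingales with Applications," *Annals of Applied Probability*, 18, 1848–1869.

Beskos, A., O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead (2006): "Exact and Computationally Efficient Likelihood-Based Estimation for Discretely Observed Diffusion Processes," *Journal of the Royal Statistical Society B*, 68, 333–382.

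Beyhum, J., G. Dhaene, C. Pakel, and M. Weidner (2026): "Approximate Operator Inversion for Average Effects in Nonlinear Panel Models," arXiv:2605.05037.

Brown, H. J., and Y. Grabovsky (2024): "On Feasibility of Extrapolation of Completely Monotone Functions," arXiv:2401.15178.

Cai, T. T., and M. G. Low (2011): "Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional," *Annals of Statistics*, 39, 1012–1041.

Carlstein, E. (1986): "The Use of Subseries Values for Estimating the Variance of a General Statistic from a Stationary Sequence," *Annals of Statistics*, 14, 1171–1179.

Doukhan, P. (1994): *Mixing: Properties and Examples*, Springer.

Empting, L., S. Öztürk, S. Maxand, and K. Wagner (2026): "Inference in Panel SVARs with Two-Way Dependence," arXiv:2610.11898.

Granger, C. W. J. (1980): "Long Memory Relationships and the Aggregation of Dynamic Models," *Journal of Econometrics*, 14, 227–238.

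Imbs, J., H. Mumtaz, M. O. Ravn, and H. Rey (2005): "PPP Strikes Back: Aggregation and the Real Exchange Rate," *Quarterly Journal of Economics*, 120, 1–43.

Lee, W. (2025): "Identification and Estimation of Dynamic Random Coefficient Models," arXiv:2505.01600.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999): "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*, 113, 221–253.

Mikusheva, A. (2012): "One-Dimensional Inference in Autoregressive Models with the Potential Presence of a Unit Root," *Econometrica*, 80, 173–212.

Montiel Olea, J. L., and M. Plagborg-Møller (2021): "Local Projection Inference Is Simpler and More Robust Than You Think," *Econometrica*, 89, 1789–1823.

Moon, H. R., and P. C. B. Phillips (2000): "Estimation of Autoregressive Roots near Unity Using Panel Data," *Econometric Theory*, 16, 927–997.

Newman, D. J., and T. J. Rivlin (1976): "Approximation of Monomials by Lower Degree Polynomials," *Aequationes Mathematicae*, 14, 451–455.

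Orlitsky, A., A. T. Suresh, and Y. Wu (2016): "Optimal Prediction of the Number of Unseen Species," *Proceedings of the National Academy of Sciences*, 113, 13283–13288.

Pesaran, M. H., and R. Smith (1995): "Estimating Long-Run Relationships from Dynamic Heterogeneous Panels," *Journal of Econometrics*, 68, 79–113.

Pesaran, M. H., and L. Yang (2024): "Heterogeneous Autoregressions in Short T Panel Data Models," arXiv:2306.05299.

Phillips, P. C. B. (1998): "Impulse Response and Forecast Error Variance Asymptotics in Nonstationary VARs," *Journal of Econometrics*, 83, 21–56.

Revuz, D., and M. Yor (1999): *Continuous Martingales and Brownian Motion*, 3rd ed., Springer.

Robinson, P. M. (1978): "Statistical Inference for a Random Coefficient Autoregressive Model," *Scandinavian Journal of Statistics*, 5, 163–168.

Sachdeva, S., and N. K. Vishnoi (2014): "Faster Algorithms via Approximation Theory," *Foundations and Trends in Theoretical Computer Science*, 9, 125–210.

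## Appendix A: Detailed proofs

Arguments about one unit are conditional on $\mathcal P$, and we drop the index $i$. A quantity is *negligible* if it is $O(T^{-s})$ for every $s$, uniformly over the model and over $k,b,L$. We denote such quantities by $\epsilon_T$. An event holds *w.o.p.* (with overwhelming probability) if its complement has negligible probability.

We use two standard inequalities, for $q\ge2$.

- For martingale differences, $\|\sum_t v_t\|_q\le C_q(\sum_t\|v_t\|_q^2)^{1/2}$ (Burkholder).
- For centered, geometrically $\alpha$-mixing variables with uniformly bounded moments of all orders, $\|\sum_{t\in I}v_t\|_q\le C_q|I|^{1/2}$ (Doukhan, 1994, sec. 1.4.1).

Since $n$ is a power of $T$, a bound $\|v\|_q\le C_qx$ for all $q$ implies that $|v|\le n^sx$ w.o.p. for each fixed $s>0$. Lemmas A.1–A.3 are stated and proved in Section A.5.

### A.1 Proof of Lemma 2.1

Write $r=\rho^b$, $\gamma=n(1-r)$ and $Y^*=\max_j|Y_j|$. Lemma A.1 supplies an event $G$ that holds w.o.p. and the decomposition
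$$\Delta_j=-(1-r)Y_{j-1}+\xi_j+e_j.$$

**An exact identity.** For $j\ge S$, define
$$\omega_j=E_D[r^{kn-H_j}1\{H_j\le kn\}]\in[0,1].$$
Then $\omega_S=z^k$, and for $j>S$ the value $\omega_j$ is determined by $\rho$ and $Y_0,\dots,Y_{j-1}$. With $x=1-1/a_j$, every integer $H\ge0$ satisfies
$$r^H=x^H+(r-x)\sum_{l=1}^Hx^{l-1}r^{H-l}
=P_D(D_j>H)+\{1-a_j(1-r)\}E_D[r^{H-D_j}1\{D_j\le H\}].$$
Take $H=kn-H_{j-1}$ and average over $\{H_{j-1}\le kn\}$. This gives
$$\omega_{j-1}=\pi_{j-1}+\{1-a_j(1-r)\}\omega_j.\tag{A.1}$$

For $S\le j\le\sigma$, set $M_j=\sum_{l=S}^{j-1}\pi_lZ_l+\omega_jZ_j$. Extend $M$ as a constant before $S$ and after $\sigma$, and let $M\equiv z^k$ if $S$ does not exist. By (A.1),
$$M_j-M_{j-1}=V_j\{\Delta_j+(1-r)Y_{j-1}\}=V_j(\xi_j+e_j),\qquad V_j=1\{S<j\le\sigma\}\,\omega_jZ_{j-1}w_j.$$
The coefficient $V_j$ has the asserted measurability. Let $U=\omega_\sigma Z_\sigma$, or $U=z^k$ if $S$ does not exist. Then $\hat z^{(k)}=M_n-U$, so the expansion holds with
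$$R^{(k)}=\sum_jV_je_j-U.$$

**First moments.** For $S<j\le\sigma$, the stopping rule gives $|Z_{j-1}|\le T$ and $|w_j|\le an^{1/3}+L\le n^{3/8}$. Hence $|\hat z^{(k)}|\le T$ and $|V_j|\le Tn^{3/8}$. All moments of $M_j$ and $U$ are therefore polynomially bounded, and the contribution of $G^c$ to any moment of these variables is negligible.

On $G$, both $|w_j\Delta_j|$ and $a_j(1-r)=|w_j|(1-r)|Y_{j-1}|$ are at most $n^{3/8-2/5}\le1/2$. So $Y_j$ keeps its sign and $Z_j$ stays positive on $[S,\sigma]$. By (A.1), $\omega_j\le2\omega_{j-1}$. Consequently, on $G$,
$$\omega_jZ_{j-1}\le2M_{j-1}\quad(S<j\le\sigma),\qquad0\le U\le M_n,\qquad0\le\hat z^{(k)}\le M_n.\tag{A.2}$$
In particular $|V_je_j|\le2(n/T)^{1/2}M_{j-1}$ on $G$. Since $EV_j\xi_j=0$ and $z^k\le r^n\le e^{-\gamma}$,
$$E[M_j1_G]\le e^{-\gamma}+\epsilon_T+2(n/T)^{1/2}\sum_{l<j}E[M_l1_G].$$
As $n^{3/2}T^{-1/2}\le\delta\le1$, Gronwall's inequality yields
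$$\max_jE[M_j1_G]\le Ce^{-\gamma}+\epsilon_T,\qquad E\sum_j|V_je_j|\le C\delta,\qquad E|\hat z^{(k)}|\le C.\tag{A.3}$$

If $\gamma>n^{1/8}$, the first bound in (A.3) is negligible. By (A.2) and the deterministic bounds above, so are $E|U|$ and $E|V_j|^q$, and the lemma follows. From now on let $\gamma\le n^{1/8}$.

**A pathwise bound.** Work on $G$ and suppose that $Y_S>0$; the other sign is symmetric. Put $v=\Delta_j/Y_{j-1}$, so that $w_j\Delta_j=av+L\Delta_j$, a sum of two terms of equal sign. For $|x|\le1/2$ we have $x-x^2\le\log(1+x)\le x-x^2/3$. Since $a\ge3$,
$$\log(1+w_j\Delta_j)\le av-\frac{a^2v^2}3+L\Delta_j-\frac{L^2\Delta_j^2}3\le a\log(1+v)+L\Delta_j-\frac{L^2\Delta_j^2}3.$$
Summation gives, for $S\le j\le\sigma$,
$$Z_j\le\Big(\frac{|Y_j|}{|Y_S|}\Big)^a\exp\Big(L|Y_j|-\frac{L^2}3\sum_{l=S+1}^j\Delta_l^2\Big).\tag{A.4}$$

Define $\Xi=(1+L+a/|Y_S|)(Y^*/|Y_S|)^ae^{LY^*}$, with $\Xi=0$ if $S$ does not exist. Lemma A.1(ii), (iv) and Hölder's inequality give
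$$E[\Xi^q1_G]\le C_q(1+\gamma)^{C_q}e^{C_qL^2}.\tag{A.5}$$
The same bound without the last factor holds for $(Y^*/|Y_S|)^a$.

**Moments of $V_j$.** Since $a(1-1/(2q))\ge1$, (A.4) implies $Z_{j-1}^{1-1/(2q)}|w_j|\le\Xi$. Together with $\omega_j\le1$ and (A.2), this gives $|V_j|\le(2M_{j-1})^{1/(2q)}\Xi$ on $G$. By the Cauchy–Schwarz inequality, (A.3) and (A.5),
$$E[|V_j|^q1_G]\le C_q(e^{-\gamma}+\epsilon_T)^{1/2}(1+\gamma)^{C_q}e^{C_qL^2}\le C_qe^{C_qL^2}.$$

**The terminal term.** The event that $S$ does not exist is negligible by Lemma A.1(iv). We bound $U$ on $G$ for each reason to stop.

(a) Since $|Y_S|\ge n^{-1/4}$ and $a\ge12/\nu$, (A.4) gives $U\le Cn^{-a/12}\le C/T$.

(b) Here $U\le Z_\sigma\le Z_\sigma^2/T\le\Xi^2/T$.

(c) This case requires $8k>a$ and $L|Y_\sigma|<8k$. As $\sigma-S\ge n/4$, Lemma A.1(iii) and (A.4) give $U\le(Y^*/|Y_S|)^ae^{8k-cL^2}$.

(d) If $\sigma=n$, the last $n/4$ values of $a_j$ are at least $8k$. By Chernoff's bound,
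$$\omega_n\le P_D(H_n\le kn)\le P\{\operatorname{Bin}(kn,1/(8k))\ge n/4\}\le e^{-n/24},$$
so $U\le e^{-n/24}\Xi$.

Combining the four cases,
$$E[U1_G]\le C(1+\gamma)^C\big(e^{CL^2}/T+e^{8k-cL^2}1\{8k>a\}\big).$$
By (A.2) and (A.3), we also have $E[U1_G]\le Ce^{-\gamma}+\epsilon_T$. Taking the geometric mean of the two bounds removes the dependence on $\gamma$:
$$E|U|\le Ce^{CL^2}T^{-1/2}+Ce^{4k-cL^2}1\{8k>a\}.$$
With (A.3), this proves the lemma. $\square$

### A.2 Proof of Theorem 2.1

We first record two bounds that hold for all $k$ and $L$. Lemma A.2, $E|\hat z_i^{(k)}|\le C$, and $|\tilde\theta_{i,n}|,|\hat z_i^{(k)}|\le T$ imply
$$E\big|(\tilde\theta_{i,n}-\theta_{i,n})\hat z_i^{(k)}\big|\le C\delta.\tag{A.6}$$

Next, by (A.9) below and Jensen's inequality,
$$\big\|E(\xi_{ij}\xi_{i'j}\mid\mathcal F_{(j-1)b})\big\|_2\le\frac CT\sum_{t=(j-1)b+1}^{jb}\big\|E(u_{it}u_{i't}'\mid\mathcal F_{t-1})\big\|_2.$$
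The responses $\theta_{i,n}$ are bounded and $\mathcal P$-measurable. Martingale orthogonality over $j$, Hölder's inequality and Assumption 2.3 therefore give
$$\Big\|\frac1N\sum_i\theta_{i,n}\sum_jV_{ij}\xi_{ij}\Big\|_2^2\le\frac C{N_e}\max_{i,j}\|V_{ij}\|_4^2\le\frac{Ce^{CL^2}}{N_e}.\tag{A.7}$$

In the theorem, $L=0$ and $8k_h\le a$. Expansion (2) follows from Lemma 2.1, Lemma A.2 and (A.6). Burkholder's inequality and $\|\xi_{ij}\|_q\le C_qn^{-1/2}$ bound the moments of $\chi_i$. Finally, (A.7) and the second part of Assumption 2.3 give $E|\bar\theta_h-\theta_h|\le CN_e^{-1/2}+C\delta$, and $\delta\le T^{2\nu-1/2}=o(T^{-\kappa/2})$. $\square$

### A.3 Proof of Theorem 3.1

The variables $v_i=\theta_{i,h}+\chi_i-\theta_h$ are centered and geometrically mixing, with bounded moments of all orders. Their covariances decay geometrically, so $s_N=O(1)$. By (2), $N^{-1/2}\sum_i|R_i|\overset p\to0$.

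Let $W_j$ be $\ell^{-1/2}$ times the sum of $v_i$ over block $j$. Then $\|W_j\|_q\le C_q$. Summing the covariances between blocks shows that $(N^\circ)^{-1}\sum_jEW_j^2=s_N^2+o(1)$.

**Normality.** Delete the incomplete block and the last $\lfloor\sqrt\ell\rfloor$ units of every complete block. This changes $N^{-1/2}\sum_iv_i$ by $o(1)$ in $L_2$. By the covariance inequality for bounded mixing variables, the characteristic function of the remaining sum differs from that of independent blocks by at most $CN^\circ\lambda^{\sqrt\ell}\to0$. Lyapunov's theorem gives the CLT.

**Bootstrap.** Mixing implies that the averages of $W_j$ and $W_j^2$ over blocks have variance $O(1/N^\circ)$. The empirical variance of the $W_j$ is therefore $s_N^2+o_p(1)$, and $(N^\circ)^{-3/2}\sum_j|W_j|^3\overset p\to0$.

Let $\widehat W_j$ be formed from $\hat\theta_{i,h}-\theta_h$ in the same way. Then
$$(N^\circ)^{-1/2}\sum_j|\widehat W_j-W_j|\le CN^{-1/2}\sum_i|R_i|\overset p\to0,$$
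so both statements carry over to the $\widehat W_j$. The Berry–Esseen theorem, applied conditionally on the data, and $N^\circ\ell/N\to1$ complete the proof. $\square$

### A.4 Proofs of Theorem 4.1 and Proposition 4.1

**Upper bound.** The identity $(\cos\phi)^{k_h}=E\cos(W\phi)$ gives $z^{k_h}=E\,\mathsf T_{|W|}(z)$. By Hoeffding's inequality,
$$\sup_{0\le z\le1}\Big|z^{k_h}-\sum_{k=0}^d\beta_kz^k\Big|\le P(|W|>d)\le2e^{-d^2/(2k_h)}.$$
The Chebyshev recursion bounds the sum of the absolute coefficients of $\mathsf T_l$ by $(1+\sqrt2)^l$. Hence $\sum_k|\beta_k|\le e^d$.

Take $\nu=1/8$ and $a=96$. Let $L^2=C'd$, with $C'$ so large that the term $e^{4k-cL^2}$ in Lemma 2.1 is at most $e^{-2d}$ for $k\le d$. Lemma 2.1, Lemma A.2, (A.6), (A.7) and Assumption 2.3 yield
$$E|\bar\theta_h^{(d)}-\theta_h|\le C\Big\{e^{-d^2/(2k_h)}+e^{-d}+e^{C''d}\big(N_e^{-1/2}+\delta\big)\Big\}.$$
Here $\delta\le T^{-1/4}\le N_e^{-1/(4\kappa)}$. Choose $d=\lfloor c'\log N_e\rfloor$, with $c'$ so small that the last term is at most $2e^{-d}$. Then $L\le\log T$ for large $T$. Since $k_h\le C\tau$, the upper bound follows.

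**Lower bounds.** Apply Lemma A.3 to $A(s)=\operatorname{diag}(1-s/T,0)$. This family satisfies Assumption 2.1 with $f_{il}=0$, and $\theta(s)=(1-s/T)^h$. We claim that
$$\mathcal E_d\ge ce^{-Cd^2/\tau}\qquad\text{for }0\le d\le\tau/768.\tag{A.8}$$
For $d=0$ we have $\mathcal E_0\ge(1-e^{-\tau_0/24})/2$.

For $d\ge1$, put $\alpha=1/(48T)$ and $s=(1-\cos\phi)/48$. Then
$$\theta(s)=(1-\alpha+\alpha\cos\phi)^h=E\cos(\Lambda\phi)=:F(\phi).$$
Here $\Lambda$ is a sum of $h$ independent steps, each equal to $\pm1$ with probability $\alpha/2$ apiece and to zero otherwise.

The de la Vallée Poussin operator $\mathcal V$ has norm at most three on continuous periodic functions. Its Fourier multipliers lie in $[0,1]$, equal one up to frequency $d$, and vanish from frequency $2d$ on. Since $F$ has nonnegative Fourier coefficients,
$$4\mathcal E_d\ge F(0)-\mathcal VF(0)\ge P(|\Lambda|\ge2d).$$

Let $v_0=\operatorname{Var}\Lambda=\tau/48\ge16d$ and $l=\lceil32d^2/v_0\rceil\le v_0/2$. Divide the walk into $l$ segments of $\lfloor h/l\rfloor$ steps and a remainder. Each segment has variance $v\ge v_0/(2l)\ge1$ and fourth moment at most $3v^2+v\le4v^2$. By symmetry and the Paley–Zygmund inequality, it is at least $\sqrt v/2$ with probability at least $9/128$. The remainder is nonnegative with probability at least $1/2$. When all these events occur,
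$$\Lambda\ge l\sqrt v/2\ge\sqrt{lv_0/8}\ge2d.$$
Thus $P(|\Lambda|\ge2d)\ge\frac12(9/128)^l$, which proves (A.8).

Lemma A.3 now gives
$$\mathcal R\ge ce^{-Cd^2/\tau}\min\{1,3^dN_e^{-1/2}\},\qquad0\le d\le\tau/768.$$
The choice $d=\lfloor\sqrt\tau/768\rfloor$ proves the second lower bound of the theorem.

For the first, take $d=\lceil\log N_e\rceil$ if this is at most $\tau/768$. Otherwise $\tau\le C\log N_e$, so that $\Phi\ge c\log N_e$, and $d=0$ gives $\mathcal R\ge cN_e^{-1/2}\ge ce^{-C\Phi}$. $\square$

**Proof of Proposition 4.1.** Let $A(s)$ be the rotation through the angle $s/T$. For complex $|s|\le1/8$ we have $T\|A(s)-I_2\|\le e^{1/8}-1<1/7$, so Lemma A.3 applies with $\theta(s)=\cos(\tau s)$. Let $d=\lceil\log N_e\rceil$. If $\tau\ge24\pi(d+1)$, then $\theta$ alternates between $\pm1$ at $d+2$ points of $[0,1/24]$. Hence $\mathcal E_d=1$, and the risk is at least $1/4$. $\square$

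### A.5 Auxiliary results

**Lemma A.1 (The sampled series).** *Under Assumptions 2.1 and 2.2, $Y_j=rY_{j-1}+\xi_j+e_j$, where $\|\xi_j\|_q\le C_qn^{-1/2}$ and $\|e_j\|_q\le C_qT^{-1/2}$. There is an event $G$, holding w.o.p., with the following properties.*

*(i) On $G$, for all $j$: $|e_j|\le n^{1/8}T^{-1/2}$, $|\Delta_j|\le n^{-2/5}$, $(1-r)|Y_j|\le n^{-2/5}$ and $|Y_j|\le n^{1/8}$.*

*(ii) $E[e^{sY^*}1_G]\le Ce^{Cs^2}$ for all $s\ge0$.*

*(iii) If $\gamma\le n^{1/8}$, then on $G$ every interval $I\subset\{1,\dots,n\}$ with $|I|\ge\sqrt n$ satisfies $\sum_{j\in I}\Delta_j^2\ge c|I|/n$.*

*(iv) If $\gamma\le n^{1/8}$, then $S$ exists w.o.p., and $E[|Y_S|^{-q};\,G,\ S\text{ exists}]\le C_q(1+\gamma)^q$.*

**Proof.** Iterating $g_{l+1}=\rho g_l+f_l$ gives $g_s=\rho^s\iota+\sum_{l<s}\rho^{s-1-l}f_l$. The decomposition therefore holds with
$$\xi_j=\frac1{\sqrt T}\sum_{s<b}g_s'Ju_{jb-s},\qquad e_j=\frac1{\sqrt T}\Big\{\sum_{l<b}\rho^{b-1-l}f_l'X_{(j-1)b}-(1-r)\iota'X_0\Big\}.\tag{A.9}$$
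Since $f_l'\mathbf A^s=f_{l+s}'$,
$$f_l'X_t=f_{l+t}'X_0+\sum_{s<t}f_{l+s}'Ju_{t-s},$$
which has $L_q$ norm at most $C_q\lambda^l$. This bounds $e_j$, and Burkholder's inequality bounds $\xi_j$.

*Part (i).* From $Y_j=\sum_{l\le j}r^{j-l}(\xi_l+e_l)$ we obtain $\|Y_j\|_q\le C_q$ and $(1-r)\|Y_j\|_q\le C_qn^{-1/2}$. Hence also $\|\Delta_j\|_q\le C_qn^{-1/2}$, and all bounds in (i) hold w.o.p.

*Part (ii).* Let $\Omega_j=T^{-1}\sum_{s<b}(g_s'Ju_{jb-s})^2$, so that $E\Omega_j\le C/n$. The variables $\xi_j^2-\Omega_j$ are martingale differences with $L_q$ norms at most $C_q/n$. The mixing inequality applies to the summands of the $\Omega_j$. Hence
$$\Big\|\sum_{j\in I}(\xi_j^2-E\Omega_j)\Big\|_q\le C_q\frac{|I|^{1/2}}n.\tag{A.10}$$
The same bound holds for sums of $\xi_j^2-E(\xi_j^2\mid\mathcal F_{(j-1)b})$. We may thus include in $G$ the event $\Gamma_n\le C$, where
$$\Gamma_j=\sum_{l\le j}\{\xi_l^2+E(\xi_l^2\mid\mathcal F_{(l-1)b})\}.$$

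Write $W_j=\sum_{l\le j}\xi_l$. For each real $s$, the process $\exp(sW_j-s^2\Gamma_j/2)$ is a supermartingale (Bercu and Touati, 2008, Lemma B.1). The maximal inequality gives $P(\max_j|W_j|>x,\,G)\le2e^{-cx^2}$. Summation by parts gives $Y^*\le2\max_j|W_j|+\sum_j|e_j|$. On $G$ the last sum is at most $n^{-1/4}$, and (ii) follows.

*Part (iii).* If $\gamma\le n^{1/8}$, then $b(1-\rho)\le-\log r\le2n^{-7/8}$. Also
$$\Big|g_s-\iota-\sum_{l\ge0}f_l\Big|\le C\{s(1-\rho)+\lambda^s\}.$$
Assumption 2.1 therefore gives $E\Omega_j\ge c/n$. By (A.10) and a union bound, w.o.p. $\sum_{j\in I}\xi_j^2\ge c|I|/n$ for all intervals with $|I|\ge\sqrt n$. Include this event in $G$. On $G$ we have $|\Delta_j-\xi_j|\le2n^{-3/4}$, which proves (iii).

*Part (iv).* For $n^{-1/4}\le x\le1/4$, let $E_x$ be the event that $S$ does not exist or $|Y_S|<x$. On $E_x$, the boundary in Step 1 is not reached by time $n(1/2-x)$. Hence $|Y_j|\le2x$ for
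$$j_0=\lceil n(1/2-2x)\rceil\le j\le j_1=\lfloor n(1/2-x)\rfloor.$$
Sum the identity $\Delta_j^2=Y_j^2-Y_{j-1}^2-2Y_{j-1}\Delta_j$ over $j_0<j\le j_1$. By (i) and (iii), on $E_x\cap G$,
$$cx\le8(1+\gamma)x^2+2|N_x|,\qquad N_x=\sum_{j=j_0+1}^{j_1}Y_{j-1}1\{|Y_{j-1}|\le2x\}\xi_j.$$
Burkholder's inequality gives $\|N_x\|_q\le C_qx^{3/2}$. If $(1+\gamma)x\le c/16$, the event $E_x\cap G$ forces $|N_x|\ge cx/4$. Markov's inequality then gives, for every $q$,
$$P(E_x\cap G)\le C_q\{(1+\gamma)x\}^q.$$
For larger $(1+\gamma)x$ this bound is trivial. Taking $x=n^{-1/4}$ shows that $S$ exists w.o.p. Since $|Y_S|\ge n^{-1/4}$, integrating the tail bound gives the negative moments. $\square$

**Lemma A.2 (Short horizons).** *Under Assumptions 2.1, 2.2 and 2.4, $|\theta_{i,h}-\theta_{i,n}z_i^{k_h}|\le C\delta$ for $h\ge\tau_0T$. For each $i$, $|\tilde\theta_{i,n}-\theta_{i,n}|\le C\delta$ w.o.p., uniformly in $i$ and $N$.*

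**Proof.** We have $|g_h-\rho^{h-n}g_n|\le\sum_{l\ge n}|f_l|\le C\lambda^n$. For integers $0<s\le h$,
$$0\le\rho^s-\rho^h\le(h-s)\rho^s(1-\rho)\le(h-s)/s.$$
Applying this at $s=h-n$ and $s=k_hnb$ proves the first claim.

*A self-normalized bound.* Theorem 1 of Abbasi-Yadkori et al. (2011) implies the following. If $\eta_t$ are martingale differences bounded by $B$, $\zeta_t$ is predictable, and $\bar V=V+\sum_t\zeta_t\zeta_t'$ for a fixed positive definite $V$, then with probability at least $1-\alpha$,
$$\Big|\bar V^{-1/2}\sum_t\zeta_t\eta_t\Big|^2\le2B^2\log\{\alpha^{-1}(\det\bar V/\det V)^{1/2}\}.$$
Take $\zeta_t=(1,X_{t-l}')'$ with $1\le l\le p$, $V=T^{-2}I$ and $\alpha=\exp(-\log^2T)$. Let $u_t^\circ$ be any coordinate of $u_t$, and let $\eta_t$ be its truncation at $n^{1/8}$, conditionally recentered. W.o.p., $\sum_t(u_t^\circ-\eta_t)^2\le1$ and $\max_t|X_t|\le T^{3/4}$. Write $[v]^2=\sum_t(v'\zeta_t)^2$. It follows that w.o.p., simultaneously for all $v$,
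$$\Big|\sum_tv'\zeta_tu_t^\circ\Big|\le n^{1/4}\big([v]+|v|/T\big).\tag{A.11}$$

*The design matrix.* For $p\le t<T$, write $X_t=\mathbf A^pX_{t-p}+U_t$, with $U_t=\sum_{s<p}\mathbf A^sJu_{t-s}$. The matrix $(J,\mathbf AJ,\dots,\mathbf A^{p-1}J)$ is block unit triangular with bounded entries, so $EU_tU_t'\succeq cI$. The two moment inequalities give $\sum_tU_tU_t'\succeq cTI$ w.o.p.

Let $\bar X=T^{-1}\sum_{t=0}^{T-1}X_t$. For a unit vector $w$, let $x^2=\sum_{t=p}^{T-1}(w'\mathbf A^pX_{t-p}-w'\bar X)^2$. Applying (A.11) to the cross terms gives
$$\sum_{t=0}^{T-1}\{w'(X_t-\bar X)\}^2\ge x^2+cT-Cn^{1/4}(x+1)\ge cT/2.$$

*Least squares.* The slopes and residuals do not depend on $\mu$. Let $v=(v_0,w')'$ be the coefficient error in one equation, with $\zeta_t=(1,X_{t-1}')'$. Then
$$[v]^2\ge T(v_0+w'\bar X)^2+cT|w|^2,$$
so $|v|\le CT^{1/4}[v]$. The normal equations give $[v]^2=\sum_tv'\zeta_tu_t^\circ$, and (A.11) yields $[v]\le2n^{1/4}$. Hence, w.o.p.,
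$$\|\widehat{\mathbf A}-\mathbf A\|\le Cn^{1/4}T^{-1/2},\qquad\sum_t|\hat u_t-u_t|^2\le Cn^{1/2}.$$

*Pooling.* By the mixing inequality and the smoothness of the Cholesky map, $\widehat B_i^\circ-B_i^\circ$ and $\hat\varphi_i-\psi_iQ_1$ are also $O(n^{1/4}T^{-1/2})$ w.o.p. Bessel's inequality gives $|\hat\varphi_i|^2\le T^{-1}\sum_tm_{it}^2$ everywhere. The bound for $\hat\varphi_i$ therefore holds in every $L_q$, and by Minkowski's inequality it holds for the average over $i$. Assumption 2.4 then gives $|\widehat Q_1-Q_1|\le nT^{-1/2}$ w.o.p.

Finally,
$$\|\widehat{\mathbf A}^n-\mathbf A^n\|\le C_0\{(1+C_0\|\widehat{\mathbf A}-\mathbf A\|)^n-1\}\le C\delta,$$
which proves the second claim. $\square$

For the last lemma, consider the following Gaussian design. Let $\mu_i=0$, $X_{i0}=0$ and $B_i^\circ=Q=I_K$. The errors $u_{it}$ are standard normal and independent over time, and $m_{it}$ is $\iota'u_{it}$ plus independent standard normal noise. The first two variables follow a VAR(1) with matrix $A(s_i)$, where $s_i\in[0,1/24]$. The other variables are white noise.

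The panel consists of $N_e$ independent and identically distributed units, each repeated at most $\lceil N/N_e\rceil$ times. If $\|A(s)\|\le1$ on $[0,1/24]$, this design satisfies Assumptions 2.1(i) and 2.2–2.4.

**Lemma A.3 (Testing bound).** *Suppose that $A(s)$ is entire, $A(0)$ equals $\operatorname{diag}(1,0)$ or $I_2$, and $T\|A(s)-A(0)\|\le1/7$ for complex $|s|\le1/8$. Let $\mathcal E_d$ be the error of best uniform approximation of $\theta(s)=\iota'A(s)^h\iota$ on $[0,1/24]$ by polynomials of degree $d\ge0$. Then the minimax risk over distributions of $s_i$ is at least*
$$\tfrac14\,\mathcal E_d\min\{1,3^dN_e^{-1/2}\}.$$

**Proof.** Let $P_s$ be the law of one unit, and let $x_t$ denote its first two variables. Given the past and $m_t$, the vector $x_t$ is normal with mean $A(s)x_{t-1}+\iota m_t/2$ and covariance $\Sigma_0=\operatorname{diag}(1/2,1)$. Hence
$$\mathcal L(s)=\frac{dP_s}{dP_0}=\exp\sum_t\big(\beta_t'v_t-\tfrac12\beta_t'\beta_t\big),\qquad\beta_t=\Sigma_0^{-1/2}\{A(s)-A(0)\}x_{t-1},$$
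where the $v_t$ are standard normal innovations under $P_0$.

Extend this formula to complex $s$. Then
$$|\mathcal L(s)|^2\le\exp\sum_t\big(2\operatorname{Re}\beta_t'v_t-4|\operatorname{Re}\beta_t|^2\big)\cdot\exp\sum_t3|\beta_t|^2.$$
The square of the first factor has mean one. For $|s|\le1/8$, the Cauchy–Schwarz inequality therefore gives
$$E_0|\mathcal L(s)|^2\le\Big(E_0\exp\sum_t6|\beta_t|^2\Big)^{1/2}\le(E_0e^{H/4})^{1/2},\qquad H=T^{-2}\sum_t|x_{t-1}|^2.$$
Since $H$ is a nonnegative Gaussian quadratic form with mean at most one, $E_0e^{H/4}\le\sqrt2$. Thus $\|\mathcal L(s)\|_2\le2$. By Cauchy's estimate, the $l$-th Taylor coefficient of $\mathcal L$ has $L_2(P_0)$ norm at most $2\cdot8^l$.

By the duality for best uniform approximation (Lepski et al., 1999; Cai and Low, 2011), there are probability measures $\Pi_0,\Pi_1$ on $[0,1/24]$ whose moments agree through order $d$ and for which $\int\theta\,d(\Pi_1-\Pi_0)=2\mathcal E_d$. They satisfy
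$$\Big\|\int\mathcal L\,d(\Pi_1-\Pi_0)\Big\|_2\le\sum_{l>d}2\cdot8^l24^{-l}=3^{-d}.$$

Let $\varepsilon=\frac12\min\{1,3^dN_e^{-1/2}\}$. Under hypothesis $j\in\{0,1\}$, draw $s_i$ from $\Pi_j$ with probability $\varepsilon$, and set $s_i=0$ otherwise. Both single-unit laws have $P_0$-density at least $1/2$. Their $\chi^2$ divergence is therefore at most $2\varepsilon^29^{-d}\le1/(2N_e)$.

The divergence between the panel laws is then at most $e^{1/2}-1$, so their total variation distance is below $1/2$. The two values of $\theta_h$ differ by $2\varepsilon\mathcal E_d$. By Le Cam's two-point bound, every estimator has risk at least $\varepsilon\mathcal E_d/2$ under one of the hypotheses. $\square$
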